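# Words Without Spaces: Which Lexicons Are Identifiable from an Unsegmented Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

The unigram model of word segmentation and motif discovery draws words independently from a finite lexicon and concatenates them without separators. We determine which lexicons can be recovered from the resulting stream when no boundary is ever observed. Our Lexicon Identifiability Theorem is a dichotomy covering every finite set of two or more words. If the set meets two elementary conditions, then for almost all word frequencies, every other lexicon with the same stream has both more words and a longer longest word. If either condition fails, then for all frequencies there is a different lexicon, no larger in either sense, with the same stream. Words may overlap, contain one another, or be concatenations of other words. In the identifiable case, lexicon error is bounded by a multiple of the error on fixed-length windows, which gives estimation at the parametric rate.

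| Words | Another lexicon, no larger, with the same stream |
|---|---|
| `ab`, `ac`, `acc` | `ba`, `ca`, `cca`, with the same frequencies |
| `a`, `b`, `ab` | `a`, `b`, `ba`, with the same frequencies |
| `a`, `b`, `c`, `ab` | none, for almost all frequencies |

*Figure 1: In the first row, every boundary can be moved by one letter. In the second, a repeated unit can slide from one end of a word to the other. Every word set that is not generically identifiable has one of these two defects.*

## 1 Introduction

Many sequences are made of units whose boundaries are not marked. Infants find words in a continuous stream of syllables (Saffran et al., 1996), and regulatory motifs must be found in a genome that has no spaces (Bussemaker et al., 2000). The basic statistical model for this task treats the data as a concatenation of independent words. It underlies multigram models (Deligne & Bimbot, 1995), models of lexical acquisition (de Marcken, 1995; Brent, 1999; Goldwater et al., 2009), unsupervised segmentation of Chinese (Deng et al., 2016), and unigram tokenizers (Kudo, 2018).

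These methods look for a small lexicon that fits the data. To interpret the result, we need to know that fitting the data forces the lexicon to be correct.

With complete utterances containing a geometric number of words, this is easy. Short utterances reveal the probabilities of short words, and longer words follow by subtraction. A continuous stream provides no such starting point, and the conclusion can be false. The lexicons {`a`, `b`, `ab`} and {`a`, `b`, `ba`} in Figure 1 generate exactly the same stream, whatever the three frequencies are.

Our approach is to write a lexicon as a polynomial $p$ in noncommuting letters. An alternative place to put the boundaries then corresponds to an inverse modulo $1-p$. As a function of the word frequencies, such an inverse must have a pole, and it can have one only where $1-p$ factors. We show that, apart from explicit families of word sets, factorizations are too rare to support a pole.

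**Contributions.** First, we classify all finite word sets according to whether they are identifiable for almost all frequencies. Second, in the identifiable case we constrain every competing lexicon $q$, of any size: the polynomial $1-q$ must contain $1-p$ as a factor. Finally, we bound lexicon error linearly by an observable error and derive a consistent estimator. As a special case, a dictionary made of the four nucleotides and *any* finite set of motifs is identifiable for almost all frequencies.

**Related work.** To our knowledge, the identifiability of this model from a stream has not previously been characterized. The stream is a hidden Markov process, but generic identifiability results for such processes (Petrie, 1969; Allman et al., 2009) do not cover it. Lexicon models form a measure-zero family, and Figure 1 shows that some of them are exceptions. Jacobian tests (Hsu et al., 2012) certify local identifiability within a fixed model structure, so they do not compare different word sets. The guarantees of Clark & Fijalkow (2020) for grammars use complete sentences and anchor symbols. Appendix A describes the algebraic results closest to ours.

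## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and let $\varepsilon$ be the empty word. For a nonempty word $u$, write $u^*=\{\varepsilon,u,u^2,\dots\}$ and $u^+=u^*\setminus\{\varepsilon\}$. A nonempty word is *primitive* if it is not a power of a shorter word.

A *lexicon* is a probability distribution $p$ on a finite set of nonempty words. We write $\#(p)$ for the number of words of positive probability and $\ell(p)$ for their maximum length.

**Stream.** Concatenate infinitely many independent draws from $p$. For a word $z$, let $T_p(z)$ be the almost sure limiting frequency of $z$ among the windows of length $|z|$. We call $T_p$ the *stream* of $p$.

Equivalently, $T_p$ is the stationary output law of an irreducible Markov chain whose state is the current word $w$ and a position within it. Each such state has stationary probability $p(w)/\mu$, where $\mu=\sum_w p(w)|w|$. The lexicon determines the joint law of letters and boundaries, so identifying $p$ also identifies the posterior over segmentations.

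**Budget.** Grouping consecutive words into pairs gives a new lexicon with the same stream. Any identifiability statement therefore needs a budget. Our result holds for a budget on $\#$ alone, and also for a budget on $\ell$ alone.

**Genericity.** A lexicon with support $W$ is *generic* if $|W|-1$ of its probabilities are algebraically independent over $\mathbb Q$. For every $W$, this holds for Lebesgue-almost all frequencies. The words themselves are arbitrary.

## 3 Lexicon Identifiability Theorem

### 3.1 Theorem Statement

Section 3.3 defines two properties of a word set, DISTINCT-ENDPOINTS and NO-SLIDING.

**Theorem.** *Let $W$ be a finite set of at least two nonempty words, and let $p$ be a lexicon with support $W$.*

**(a)** *If both properties hold and $p$ is generic, then for every lexicon $q\ne p$,*
$$T_q=T_p\implies \#(q)>\#(p)\ \text{ and }\ \ell(q)>\ell(p).$$

**(b)** *Under the same hypotheses, fix $L\ge\ell(p)$ and $n\ge 2|W|L$. There is a finite $\kappa=\kappa(p,L)$ such that for every lexicon $q$,*
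$$\#(q)\le\#(p)\ \text{ and }\ \ell(q)\le L\implies \mathcal E_{\rm lex}(q)\le\kappa\,\mathcal E_n(q).$$

**(c)** *If either property fails, then for every $p$, generic or not, there is a lexicon $q\ne p$ with $T_q=T_p$, $\#(q)\le\#(p)$ and $\ell(q)\le\ell(p)$.*

### 3.2 Error Metrics

The *window error* can be estimated from unsegmented data:
$$\mathcal E_n(q)=\sum_{z\in\Sigma^n}|T_q(z)-T_p(z)|.$$
The *lexicon error* concerns the hidden words:
$$\mathcal E_{\rm lex}(q)=\sum_w|q(w)-p(w)|.$$
It allows no relabeling or shifting. Under the budget in (b), once it falls below $\min_{w\in W}p(w)$, the support of $q$ is exactly $W$.

### 3.3 Assumptions

**DISTINCT-ENDPOINTS.** The words of $W$ do not all begin with the same letter, and they do not all end with the same letter. This excludes the first row of Figure 1.

**NO-SLIDING.** There is no primitive word $u$ and word $v$ for which $W\setminus u^+$ has at least two elements and is contained in $u^*v$ or in $vu^*$. This excludes the second row, where $u=$ `a` and $v=$ `b`.

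A set that violates NO-SLIDING has at most two distinct first letters and at most two distinct last letters. Both properties therefore hold whenever $W$ contains three one-letter words, regardless of what else it contains.

### 3.4 Proof Sketch

Appendix C proves (a) and (b), and Appendix D proves (c).

Put $f=1-p$. We first reduce identifiability to a property that we call rigidity: no nonconstant polynomial of smaller degree has a nonzero common left multiple with $f$. If rigidity fails, the Euclidean algorithm gives $h'h+bf=1$, where $h$ is nonconstant and both $h$ and $h'$ have smaller degree than $f$.

Now view the coefficients of $h$ and $h'$ as functions of the lower-order coefficients of $f$. Their products can blow up only where $f$ factors. Under our assumptions this happens only in codimension at least two, except for one family that we treat directly. So the products never blow up. Rescaling the letters does make them blow up, which is a contradiction.

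## 4 Methods

Suppose we observe $N$ consecutive letters and know bounds $M\ge\#(p)$ and $L\ge\ell(p)$. Put $n=2ML$, and let $\hat T$ be the empirical distribution of windows of length $n$.

1. For each $m\le M$, let $\hat q_m$ minimize $\sum_{z\in\Sigma^n}|T_q(z)-\hat T(z)|$ subject to $\#(q)\le m$ and $\ell(q)\le L$.
2. Return $\hat q_m$ for the least $m$ whose minimum is at most $N^{-1/3}$. If there is no such $m$, return $\hat q_M$.

**Corollary.** *Under the hypotheses of (a), the output has lexicon error $O_P(N^{-1/2})$, and its support equals $W$ with probability tending to one.*

*Proof.* Windows are functions of a finite irreducible Markov chain, so $\hat T$ is within $O_P(N^{-1/2})$ of the true window law. By (b), every candidate with fewer than $\#(p)$ words has window error at least $\min_{w\in W}p(w)/\kappa$. Hence Step 2 selects $m=\#(p)$ with probability tending to one. For that $m$, the triangle inequality gives $\mathcal E_n(\hat q_m)=O_P(N^{-1/2})$, and (b) applies. ∎

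## 5 Conclusion

We have determined exactly which word sets can be recovered from an unsegmented stream for almost all frequencies. For those sets, the true lexicon is the unique one with the fewest words that fits the stream. The guarantee is statistical: we do not bound $\kappa$ explicitly, and we do not claim that the minimization in Section 4 can be done efficiently.

## A Additional Related Work

**Free algebras.** Lemma 1 is Cohn's Euclidean algorithm for free algebras. The use of left quotients to find generators of ideals in Lemma 2 comes from the same theory (Cohn, 2006; Berstel & Reutenauer, 2011). We prove the forms that we need.

**Codes.** Reutenauer (1985) proved that if $C$ is the sum of the words of a finite maximal code, then $1-C$ has $1-\sum_{x\in\Sigma}x$ as a factor. Lemma 2 is an analogue in which a rigid lexicon takes the place of the alphabet.

**Generic irreducibility.** Volčič (2020) showed that $f-\lambda$ factors for infinitely many scalars $\lambda$ only when $f$ is a univariate polynomial of degree at least two in another polynomial. Lemma 4 is a related statement for a prescribed support. We also need to rule out factorization along hypersurfaces, which is the content of Lemma 5.

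## B Formal Setting

### B.1 Polynomials

Let $R=\mathbb C\langle\Sigma\rangle$ be the algebra of linear combinations of words, multiplied by concatenation. We identify a lexicon with $\sum_wp(w)w$.

For $f\in R$, write $f[w]$ for a coefficient and $f^+$ for the homogeneous part of highest degree. We set $\deg 0=-\infty$. The quotient $z^{-1}f$ is defined by $(z^{-1}f)[w]=f[zw]$, and $fz^{-1}$ is defined symmetrically.

A *monomial* is a nonzero multiple of one word, possibly $\varepsilon$. Comparing extreme terms in the length-lexicographic order shows that $R$ has no zero divisors and that degrees add. It also shows that factors of monomials are monomials, and that factors of nonzero homogeneous polynomials are homogeneous.

A nonconstant polynomial is *irreducible* if it is not a product of two nonconstant polynomials. Polynomials $h$ and $f$ are *linked* if $gh=af\ne0$ for some $g,a\in R$. A nonconstant $f$ is *rigid* if every $h$ linked to $f$ with $\deg h<\deg f$ is a scalar.

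Reversing all words reverses products and preserves both assumptions. We call this *mirror symmetry*. Multiplying every letter by a nonzero scalar is an automorphism of $R$, so it preserves supports, irreducibility and rigidity.

For $f\neq0$ with support $X$, let $[f]$ be its point in the projective space $\mathbb P^X$ with coordinates indexed by $X$. Let $\mathbb Q([f])$ be the field generated by the ratios of its nonzero coefficients. Define
$$\operatorname{codim}f=|X|-1-\operatorname{trdeg}_{\mathbb Q}\mathbb Q([f]).$$
We call $f$ *generic* if $\operatorname{codim}f=0$. For lexicons, this agrees with Section 2.

### B.2 Standard Facts

**Words** (Lothaire, 1983, Chapter 1). Two nonempty words that commute, or that have the same infinite repetition, are powers of one primitive word. A primitive word $u$ occurs in a power of $u$ only at offsets divisible by $|u|$.

**Varieties** (Shafarevich, 2013, Chapter 1). A linear projection whose center misses a projective variety is finite on that variety. In particular, it has finite fibers and maps closed subsets to closed subsets of the same dimension. A hyperplane meets every projective variety of positive dimension. Each component of the zero set of one equation on an irreducible variety has codimension at most one. Nonempty fibers of a morphism $Y\to Y_1$, with $Y$ irreducible, have dimension at least $\dim Y-\dim Y_1$.

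**Integrality** (Atiyah & Macdonald, 1969, 5.15 and 5.22). The integral closure of a subring of a field is the intersection of the valuation rings containing it. An element integral over an integrally closed domain has a minimal polynomial with coefficients in that domain. Consequently, if $D$ is a polynomial ring in at least one variable over a field, then an element integral over $D_{(\varpi)}$ for every irreducible $\varpi\in D$ is integral over $D$.

**Automata** (Berstel & Reutenauer, 2011, Chapter 2). Weighted automata with $n_1$ and $n_2$ states that agree on all words shorter than $n_1+n_2$ agree on all words.

## C Proof of Lexicon Identifiability Theorem

### C.1 Lemmas

#### C.1.1 Euclidean algorithm

**Lemma 1.** *Suppose $gh=af\ne0$.*

1. *If $\deg h\le\deg f$, then $f=sh+r$ with $\deg r<\deg h$. Either $r=0$ or $r$ is linked to $h$.*
2. *If $\deg h<\deg f$ and $f$ is irreducible, then $\deg g\ge\deg f$, and $h'h+bf=1$ for some $h',b$ with $\deg h'<\deg f$.*

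*Proof.* (1) We have $g^+h^+=a^+f^+$ and $\deg g\ge\deg a$. For a word $z$ in the support of $a^+$, this gives $(z^{-1}g^+)h^+=a[z]f^+$. Thus $f^+=s_1h^+$ for some homogeneous $s_1$. Replace $f$ by $f-s_1h$ and $g$ by $g-as_1$, and repeat until the degree falls below $\deg h$. At the end, $ar=(g-as)h$.

(2) We prove the following by induction on $\deg h$, without assuming irreducibility. If $\deg h<\deg f$, then $h$ and $f$ have a common right factor $e$ with
$$\deg e\ge\deg f-\deg g,\qquad e=h'h+bf,\qquad \deg h'<\deg f,\qquad\deg b<\deg h.$$
Write $f=sh+r$ as in (1). If $r=0$, take $e=h$, $h'=1$ and $b=0$. Otherwise, apply the induction hypothesis to $ar=(g-as)h$. It gives a common right factor $e=r'r+b'h$ of $r$ and $h$, with $\deg r'<\deg h$, $\deg b'<\deg r$ and
$$\deg e\ge\deg h-\deg a=\deg f-\deg g.$$
Take $h'=b'-r's$ and $b=r'$.

If $f$ is irreducible, then $e$ is a scalar, since $\deg e\le\deg h<\deg f$. Both claims follow. ∎

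#### C.1.2 From equal streams to a factor

**Lemma 2.** *If $1-p$ is rigid and $T_q=T_p$, then $1-q=a(1-p)k$ for some $a,k\in R$.*

*Proof.* Put $f=1-p$ and $g=1-q$. Both are invertible as formal power series.

**The stream series.** Let $P=\sum_wp(w)\sum_\alpha\alpha$, where $\alpha$ runs over the proper prefixes of $w$, including $\varepsilon$. The coefficient of $z$ in $\xi=f^{-1}P$ is the probability that the text following a boundary begins with $z$.

A stationary window either stops before the end of the current word, or completes that word and continues from a boundary. Hence
$$F:=\sum_zT_p(z)z=I+S\xi$$
for polynomials $I$ and $S$. Likewise $F=I'+S'\xi'$, where $\xi'=g^{-1}P'$. Since $F$ is not a polynomial, neither $\xi$ nor $S\xi$ is one.

**Closed ideals are principal.** Call a left ideal $\mathcal N$ *closed* if $c\in\mathcal N$ and $c[\varepsilon]=0$ imply $x^{-1}c\in\mathcal N$ for every letter $x$.

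Let $k$ be a nonzero element of least degree in a nonzero closed ideal. Then $k[\varepsilon]\ne0$. For any nonzero $c\in\mathcal N$,
$$c-\frac{c[\varepsilon]}{k[\varepsilon]}k=\sum_x x\,c_x,\qquad c_x\in\mathcal N,\quad\deg c_x<\deg c.$$
Induction on degree gives $\mathcal N=Rk$.

**Comparing the lexicons.** Define the left submodule
$$J=\{(c,c')\in R^2: c\xi-c'\xi'\in R\}.$$
It contains $(f,0)$, $(0,g)$ and $(S,S')$. If $(c,c')\in J$ and both constant terms vanish, then $(x^{-1}c,x^{-1}c')\in J$.

The ideal $\mathcal N=\{c:(c,0)\in J\}$ is therefore closed. It contains $f$, but neither $1$ nor $S$. Its generator is a nonconstant right factor of $f$, and so is linked to $f$. Rigidity gives $\mathcal N=Rf$.

The projection of $J$ to its second coordinate is also closed, because subtracting a multiple of $(f,0)$ removes the constant term of the first coordinate. Write this projection as $Rk$, and choose $h$ with $(h,k)\in J$.

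Since $S'=c'k$ for some $c'$, we have $S-c'h\in Rf$. As $S\notin Rf$, it follows that $h\notin Rf$. Since $g=ck$ for some $c\ne0$, we have $ch\in Rf$. So $h$ and $f$ are linked.

By Lemma 1(1), with the roles of $h$ and $f$ exchanged, we may subtract a left multiple of $f$ to make $\deg h<\deg f$. This preserves $h\notin Rf$ and $ch\in Rf$. Rigidity now makes $h$ a nonzero scalar. Therefore $c=af$ for some $a$, and $g=afk$. ∎

#### C.1.3 Families of factorizations

Let $f=sh\ne0$, where $f,s,h$ have supports $X,A,B$. Let $Y\subseteq\mathbb P^A\times\mathbb P^B$ be the Zariski closure of $([s],[h])$ over $\overline{\mathbb Q}$. It is irreducible. Let $Y_1$ be its projection to $\mathbb P^A$. We write $(\tilde s,\tilde h)$ for a variable point of $Y$.

Let $A_{\max}$ be the set of words of $A$ that are not proper prefixes of other words of $A$. Let $B_{\max}$ be the set of words of $B$ that are not proper suffixes of other words of $B$.

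**Lemma 3.**

1. *Multiplication is a finite map $Y\to\mathbb P^X$, and $\dim Y=|X|-1-\operatorname{codim}f$. The fields $\mathbb Q([s])$ and $\mathbb Q([h])$ consist of elements algebraic over $\mathbb Q([f])$.*
2. *If $\dim Y_1\ge1$ and $\alpha\in A$, then $Y\cap\{\tilde s[\alpha]=0\}$ is nonempty, and its components have dimension at least $\dim Y-1$.*
3. *The words $\sigma\eta$ with $\sigma\in A_{\max}$ and $\eta\in B_{\max}$ are distinct elements of $X$, and $(\tilde s\tilde h)[\sigma\eta]=\tilde s[\sigma]\tilde h[\eta]$.*
4. *If $A_{\max}=\{\sigma\}$ and $\sigma$ begins with the letter $x$, then $(\tilde s\tilde h)[w]=\tilde s[\varepsilon]\tilde h[w]$ for every $w$ that does not begin with $x$, including $w=\varepsilon$.*

*Proof.* Multiplication on $\mathbb P^A\times\mathbb P^B$ is the Segre embedding followed by a linear projection defined over $\mathbb Q$. The center of the projection misses the Segre variety because $R$ has no zero divisors. The map is thus finite, and it takes $Y$ onto the closure of $[f]$. This proves (1).

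Part (2) follows from the facts on hyperplane sections in B.2. For (3), any other splitting of $\sigma\eta$ would extend $\sigma$ to the right or $\eta$ to the left. For (4), every nonempty word of $A$ begins with $x$. ∎

#### C.1.4 Factors of a generic polynomial

**Lemma 4.** *Let $f=sh$ be generic, with neither factor a monomial. Then $s\in\alpha\,\mathbb C[u]$ and $h\in\mathbb C[u]\,\beta$ for a primitive word $u$ and words $\alpha,\beta$.*

*Proof.* First, $[s]$ is not defined over $\overline{\mathbb Q}$. If it were, the linear space $\mathbb C^X\cap sR$ would also be defined over $\overline{\mathbb Q}$. It contains the generic $f$, so it would be all of $\mathbb C^X$. Then $s$ would divide a word and be a monomial. Thus $\dim Y_1\ge1$. The mirror statement holds for $h$.

We proceed by induction on $\deg f$.

**A constant term vanishes.** Suppose $h[\varepsilon]=0$. Then $fy^{-1}=s(hy^{-1})$ for every letter $y$. If two of these quotients were nonzero, Lemma 3(1) would make $[s]$ algebraic over each of two algebraically independent fields. It would then be defined over $\overline{\mathbb Q}$, which we have excluded.

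So $h=(hy^{-1})y$ for a single letter $y$, and we apply the induction hypothesis to $fy^{-1}$. The case $s[\varepsilon]=0$ is the mirror image.

**Both constant terms are nonzero.** By Lemma 3(1) and (2), for each $\alpha\in A$ the image of $Y\cap\{\tilde s[\alpha]=0\}$ is nonempty and has dimension at least $|X|-2$. At most one coordinate of $\mathbb P^X$ can vanish identically on this image.

Taking $\alpha\in A_{\max}$ and using Lemma 3(3) gives $|B_{\max}|=1$. By mirror symmetry, $A_{\max}=\{\sigma\}$. Let $x$ be the first letter of $\sigma$. Taking $\alpha=\varepsilon$ and using Lemma 3(4) shows that every nonempty word of $X$ begins with $x$. Lemma 3(4) then gives the same for $B$. Hence $s,h\in\mathbb C+xR$.

On $\mathbb C+xR$, let $\rho$ move the first letter of each nonempty word to its end. Since $kx=x\rho(k)$, the map $\rho$ is multiplicative. So $\rho(f)=\rho(s)\rho(h)$ again satisfies the hypotheses of this case, and we can repeat the argument indefinitely.

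It follows that all nonempty words of $A\cup B$ have the same infinite repetition. They are therefore powers of one primitive word. ∎

#### C.1.5 One relation does not permit a factorization

**Lemma 5.** *Let $W$ satisfy both assumptions. If $f$ has support $X=W\cup\{\varepsilon\}$ and $\operatorname{codim}f\le1$, then $f$ is irreducible.*

*Proof.* Suppose $f=sh$ with both factors nonconstant. Their constant terms are nonzero, so neither is a monomial. If $f$ were generic, Lemma 4 would give $W\subseteq u^+$, contrary to DISTINCT-ENDPOINTS. Hence $\dim Y=|X|-2$, and the image of $Y$ is a hypersurface.

**Step 1: neither factor lies in $\mathbb C[u]$ for a primitive $u$.** By mirror symmetry, it suffices to consider $s\in\mathbb C[u]$. As a polynomial in $u$, it has a root $\zeta\ne0$.

The algebra $R$ is a free left $\mathbb C[u]$-module on the words $v$ that do not have $u$ as a prefix. Write $f=\sum_v\psi_v(u)v$. Then $\psi_v(\zeta)=0$ for every $v$.

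If $r$ of the $\psi_v$ are nonzero, these are $r$ independent linear equations over $\mathbb Q(\zeta)$ in the coefficients of $f$. Thus $\operatorname{codim}f\ge r-1$, and $r\le2$. Note that $\psi_\varepsilon\ne0$. If $r=1$, then $W\subseteq u^+$, contrary to DISTINCT-ENDPOINTS. If $r=2$, the other nonzero $\psi_v$ has at least two terms because it vanishes at $\zeta$. This contradicts NO-SLIDING.

**Step 2: $|A_{\max}|=1$ or $|B_{\max}|=1$.** Otherwise, choose distinct $\sigma_1,\sigma_2\in A_{\max}$ and distinct $\eta_1,\eta_2\in B_{\max}$. By Lemma 3(3), the image of $Y$ lies in the irreducible quadric
$$\tilde f[\sigma_1\eta_1]\,\tilde f[\sigma_2\eta_2]=\tilde f[\sigma_1\eta_2]\,\tilde f[\sigma_2\eta_1].$$
The two have the same dimension, so they are equal.

This quadric contains a generic polynomial with support $X\setminus\{\sigma_1\eta_1,\sigma_1\eta_2\}$. Take a preimage $(\tilde s,\tilde h)\in Y$. The support of $\tilde s$ contains $\varepsilon$ and $\sigma_2$, and that of $\tilde h$ contains $\eta_1$ and $\eta_2$. By Lemma 4, $\eta_1,\eta_2\in u^*\beta$. One is then a suffix of the other, contradicting maximality.

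By mirror symmetry, assume $A_{\max}=\{\sigma\}$. Let $x$ be the first letter of $\sigma$, and fix $w_1\in W$ that does not begin with $x$. Lemma 3(4) gives $w_1\in B$.

**Step 3: $\dim Y_1\ge2$.** Otherwise, the fiber of $Y$ over $[s]$ has dimension at least $|X|-3$. Its image lies in the projectivization of $\mathbb C^X\cap sR$. So this linear space has codimension at most two in $\mathbb C^X$.

Choose $w\in W$ whose last letter differs from that of $w_1$. There is then a nonzero combination
$$c_0+c_1w_1+c_2w=st,\qquad t\in R.$$
It cannot have just one term, because $s$ is not a monomial.

Suppose it has two terms. They have different lengths, because $s$ is not homogeneous. Rescaling the letters therefore makes the combination generic. If $t$ is a monomial, then $s$ has two terms, one of them constant. If $t$ is not a monomial, Lemma 4 applies, with $\alpha=\varepsilon$ because $s[\varepsilon]\ne0$. Either way $s\in\mathbb C[u]$ for a primitive $u$, contrary to Step 1.

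Suppose it has three terms. By Lemma 3(3), applied to $st$, every suffix-maximal word $\eta$ in the support of $t$ satisfies $\sigma\eta=w$, since neither $\varepsilon$ nor $w_1$ begins with $x$. Every word in the support of $t$ is therefore a suffix of $w$. But Lemma 3(4) gives $t[w_1]\ne0$. This contradicts the choice of $w$.

**Step 4: the shape of the maximal words.** We show that $B_{\max}=\{\tau\}$ and that, for some primitive $u$,
$$\tau\in u^+,\qquad\sigma\in\alpha u^+,\qquad\text{where $\alpha\ne\varepsilon$ and $\alpha,u$ have different last letters.}\tag{1}$$

By Step 3, $Y_1\cap\{\tilde s[\varepsilon]=0\}$ is infinite, so it contains a non-monomial. Hence some component of $Y\cap\{\tilde s[\varepsilon]=0\}$ has a generic point $(\tilde s,\tilde h)$ over $\overline{\mathbb Q}$ at which $\tilde s$ is not a monomial.

This component has dimension at least $|X|-3$. By Lemma 3(4), it maps into $\mathbb P^{W\setminus\{w_1\}}$, which has dimension $|X|-3$. Therefore $\tilde s\tilde h$ is generic with support $W\setminus\{w_1\}$. By Lemma 3(3), $\tilde s[\sigma]\ne0$ and $\tilde h[\eta]\ne0$ for all $\eta\in B_{\max}$.

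Suppose $\tilde h$ is a multiple of a single word $\tau$. Then $B_{\max}=\{\tau\}$, and every word of $W\setminus\{w_1\}$ ends in $\tau$. Also $w_1\in B$ is a nonempty suffix of $\tau$. This contradicts DISTINCT-ENDPOINTS.

So Lemma 4 gives $\tilde s\in\alpha\mathbb C[u]$ and $\tilde h\in\mathbb C[u]\beta$. Of any two words in $u^*\beta$, one is a suffix of the other, so $B_{\max}=\{\tau\}$. The words $\sigma$ and $\tau$ are the longest in the supports of the non-monomials $\tilde s$ and $\tilde h$. Thus $\sigma\in\alpha u^+$ and $\tau\in u^+\beta$.

Some word of $W$ has a last letter different from that of $\tau$. It is not $w_1$, which is a suffix of $\tau$, so it lies in $\alpha u^*\beta$. This forces $\beta=\varepsilon$ and forces the word to be $\alpha$. We have proved (1).

**Step 5: contradiction.** Since $|B_{\max}|=1$, the mirror images of Steps 3 and 4 also apply. They give a primitive $u'$ with $\sigma\in u'^+$ and $\tau\in u'^+\beta'$, where $\beta'\ne\varepsilon$ and $\beta',u'$ have different first letters.

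By mirror symmetry, assume $|u|\le|u'|$. The word $u'$ is a prefix of $\tau\in u^+$. It also ends in $u$, since both words are suffixes of $\sigma$. Because $u$ is primitive, $u'$ is a power of $u$. Then $\sigma$, and hence $\alpha$, is a power of $u$. This contradicts (1). ∎

#### C.1.6 Powers of one word and one shorter word

**Lemma 6.** *Let $u$ and $v$ be nonempty words with different first letters and different last letters. Suppose the support of $f$ lies in $u^*\cup\{v\}$, with $f[v]\ne0$ and $|v|<\deg f$. Then $f$ is rigid.*

*Proof.* We begin with two facts that hold for any $f$.

*(i) If $gh=af\ne0$ and $\deg h<\deg f$, then every word in the support of $h$ is a proper suffix of a word in the support of $f$.*

Let $z$ be a longest counterexample, and let $\gamma$ be a longest word in the support of $g$. No proper left extension of $z$ occurs in $h$, since it would be a longer counterexample. So $(gh)[\gamma z]=g[\gamma]h[z]\ne0$. But $(af)[\gamma z]=0$, because $\deg a<|\gamma|$.

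*(ii) If $f=sh+r$ with $\deg r<\deg h$ and $\deg h\ge1$, then every word in the support of $s$ is a proper prefix of a word in the support of $f$.*

Let $z$ be a longest counterexample, and let $\eta$ be a longest word in the support of $h$. Then $f[z\eta]=s[z]h[\eta]\ne0$, a contradiction.

Now suppose $h$ is linked to $f$ with $1\le\deg h<\deg f$. Write $f=sh+r$ as in Lemma 1. By (i), applied once to $h$ and once to $r$, their supports consist of proper suffixes of $v$ or of powers of $u$.

Let $y$ be the last letter of $v$. For $k\in R$, let $k^{(y)}$ be the part of $k$ supported on words ending in $y$. Then
$$(f-r)^{(y)}=s\,h^{(y)}+h[\varepsilon]\,s^{(y)},$$
and the highest-degree part of the left side is $f[v]v$.

If $h^{(y)}\ne0$, the highest-degree part of the right side is $s^+(h^{(y)})^+$. Since $s^+h^+=f^+$, the polynomial $s^+$ is a multiple of a nonempty prefix of a power of $u$. Then $v$ and $u$ have the same first letter, a contradiction.

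If $h^{(y)}=0$, then $s[v]\ne0$. By (ii), $v$ is a proper prefix of a power of $u$, which gives the same contradiction. ∎

#### C.1.7 Rigidity

**Lemma 7.** *If $W$ satisfies both assumptions, then every generic $f$ with support $W\cup\{\varepsilon\}$ is rigid.*

*Proof.* Put $\ell=\deg f$. Suppose that $W\setminus\{v\}\subseteq u^+$ for some $u$ and some $v\in W$ with $|v|<\ell$. Then DISTINCT-ENDPOINTS allows us to apply Lemma 6. Assume from now on that there is no such $v$.

Normalize one coefficient of a word of length $\ell$ to be $1$. The other $|W|$ coefficients are algebraically independent. Put
$$K=\mathbb Q\bigl(f[w]:|w|=\ell\bigr),\qquad D=K\bigl[f[w]:w\in W\cup\{\varepsilon\},\ |w|<\ell\bigr].$$
Thus $D$ is a polynomial ring over $K$.

**Claim.** *If $h'h+bf=1$ with $\deg h,\deg h'<\ell$, then every product $h[z]h'[z']$ is integral over $D$.*

Let $E$ be the field generated by the coefficients of $f,h,h',b$. By B.2, it suffices to show that these products lie in each valuation ring of $E$ that contains some $D_{(\varpi)}$. Fix such a ring, and write its valuation multiplicatively as $\|\cdot\|$. Its residue field is countable and has characteristic zero, so we embed it in $\mathbb C$. Let $\bar f$ be the reduction of $f$.

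*The reduction is irreducible.* The maximal ideal meets $D$ in $(0)$ or $(\varpi)$. So $\deg\bar f=\ell$, and the coefficients of $\bar f$ have transcendence degree at least $|W|-1$. There are three cases.

- No coefficient vanishes. Then $\operatorname{codim}\bar f\le1$, and Lemma 5 applies.
- The constant term vanishes. Then $\bar f$ is generic with support $W$. A factorization into nonconstant polynomials either has a monomial factor or, by Lemma 4, gives $W\subseteq\alpha u^*\beta$. In both cases the words of $W$ share a first letter or a last letter, contrary to DISTINCT-ENDPOINTS.
- The coefficient of some $v\in W$ vanishes. Then $|v|<\ell$, and $\bar f$ is generic with nonzero constant term. By Lemma 4, a factorization would give $W\setminus\{v\}\subseteq u^+$, which we have excluded.

*The products are bounded.* For a polynomial $k$ over $E$, put $\|k\|=\max_z\|k[z]\|$. This is multiplicative, since the free algebra over the residue field has no zero divisors. Also $\|f\|=1$.

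Suppose $\|h\|\|h'\|>1$. Then $\|b\|=\|1-h'h\|=\|h\|\|h'\|$. Divide $h$ and $h'$ by coefficients of maximal size, and divide $b$ by the product of those two coefficients. Reducing gives
$$\bar h'\,\bar h=-\bar b\,\bar f\ne0,\qquad\deg\bar h,\ \deg\bar h'<\deg\bar f.$$
This contradicts Lemma 1(2), and the claim follows.

**Rescaling.** Let $h$ be linked to $f$ with $\deg h<\ell$. By Lemma 5 and Lemma 1(2), we have $h'h+bf=1$ with $\deg h'<\ell$. Necessarily $h'\ne0$.

Let $E$ be as above, and choose $t\in\mathbb C$ transcendental over $E$. Write $k_t=\sum_zt^{-|z|}k[z]z$. Then
$$h'_t\,h_t+(t^{-\ell}b_t)(t^\ell f_t)=1.$$
The polynomial $t^\ell f_t$ has coefficients $t^{\ell-|w|}f[w]$, which lie in $E[t]$. Its highest-degree coefficients are those of $f$. It is generic, because an algebraic relation among its coefficients would persist at $t=1$.

Applying the claim to $t^\ell f_t$ shows that
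$$t^{-|z|-|z'|}\,h[z]\,h'[z']$$
is integral over $E[t]$. The ring $E[t]$ is integrally closed in $E(t)$. So this product vanishes unless $z=z'=\varepsilon$, and $h$ is a scalar. ∎

### C.2 Main Proof

We first relate generic lexicons to generic polynomials. Let $p$ be a generic lexicon, and let $t$ be transcendental over the field of its probabilities. Put $c_w=t^{|w|}p(w)$. The identity $\sum_wc_wt^{-|w|}=1$ makes $t$, and hence every $p(w)$, algebraic over $\mathbb Q(c_w:w\in W)$. This field therefore has transcendence degree $|W|$. Thus $1-p$ becomes a generic polynomial after the letters are rescaled.

**Part (a).** By Lemma 7, $1-p$ is rigid. If $T_q=T_p$, Lemma 2 gives
$$1-q=a(1-p)k.$$
If $a$ and $k$ are both scalars, comparing constant terms gives $q=p$. So for $q\ne p$, the polynomial $1-q$ is reducible and $\ell(q)>\ell(p)$.

Suppose in addition that $\#(q)\le\#(p)$. By two applications of Lemma 3(1), the probabilities of $p$ are algebraic over those of $q$. The latter thus have transcendence degree at least $\#(p)-1$. Hence $\#(q)=\#(p)$ and $q$ is generic.

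After rescaling, $1-q$ is a reducible generic polynomial with nonzero constant term. By Lemma 4, all words of $q$ are powers of one word $u$. Its stream then has at most $|u|$ distinct windows of each length.

However, $W$ contains two words with different first letters. They give $2^j$ concatenations of $j$ words, none of which is a prefix of another. So the stream of $p$ has at least $2^j$ windows of length $j\ell(p)$, for every $j$. This is a contradiction, and $\#(q)>\#(p)$.

**Part (b).** Since $\mathcal E_n$ is nondecreasing in $n$, it suffices to take $n=2|W|L$. The set $\mathcal Q$ of lexicons with $\#(q)\le|W|$ and $\ell(q)\le L$ is compact. The window map $\Phi(q)=(T_q(z))_{z\in\Sigma^n}$ is continuous on it.

Each lexicon in $\mathcal Q$ gives a Markov chain with at most $|W|L$ states. By B.2, $\Phi(q)=\Phi(p)$ implies $T_q=T_p$. By (a), it then implies $q=p$.

Every $q\in\mathcal Q$ sufficiently near $p$ has support $W$. On this simplex, $\Phi$ is a rational map with rational coefficients. Because $p$ is generic, every Jacobian minor that vanishes at $p$ vanishes identically. The rank is therefore constant near $p$.

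If this rank were less than $|W|-1$, the constant rank theorem would give other lexicons on $W$ with the same image. So $\Phi$ is an immersion at $p$, and the required inequality holds in a neighborhood of $p$. Outside that neighborhood, $\mathcal E_n$ is bounded away from zero on $\mathcal Q$ by compactness, while $\mathcal E_{\rm lex}\le2$. Enlarging $\kappa$ completes the proof. ∎

## D Counterexamples Showing That Each Hypothesis Is Needed

Sections D.1 and D.2 prove part (c). In each, the remaining case follows by mirror symmetry.

### D.1 DISTINCT-ENDPOINTS

Suppose every word begins with $x$. If $W\subseteq x^+$, let $q$ consist of the single word $x$.

Otherwise, obtain $q$ by moving the first letter of every word to its end, keeping the probabilities. This deletes the first letter of the infinite concatenation, so $T_q=T_p$. The number and lengths of the words are unchanged.

If $q$ had support $W$, then $W$ would be closed under rotation. Every letter of every word would then be $x$, which we have excluded. Hence $q\ne p$.

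### D.2 NO-SLIDING

Suppose $W\setminus u^+=\{u^iv:i\in I\}$, where $u$ is primitive and $|I|\ge2$. Then $v\notin u^*$. Obtain $q$ by replacing each $u^iv$ with $vu^i$, keeping the probabilities. The number and lengths of the words are unchanged.

Under either lexicon, the text has the form
$$u^{N_0}\,v\,u^{N_1}\,v\,u^{N_2}\,v\cdots.$$
For $j\ge1$, the exponent $N_j$ is a sum of two independent terms. One is the total exponent of a run of words from $u^+$. The other is the exponent $i$ of a single word outside $u^+$. That word follows the run under $p$ and precedes it under $q$.

In both cases, $N_1,N_2,\dots$ are independent and have the same law. Hence $T_q=T_p$.

If $q=p$, comparing lengths would give $u^iv=vu^i$ for some $i\ge1$. Then $v\in u^*$, a contradiction. This completes the proof of (c). ∎

### D.3 Genericity

The set {`ac`, `ad`, `bc`, `bd`} satisfies both assumptions. Suppose its frequencies make the two letters of a word independent. The stream then alternates independent draws from {`a`, `b`} and {`c`, `d`}. It is also generated by a lexicon on {`ca`, `cb`, `da`, `db`}. So part (a) cannot be extended from almost all frequencies to all frequencies.
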